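# Making Parameter Inference Linear by Delay Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many delays are needed to make the reconstructed velocity of a dynamical system affine in its parameters. Consider a generic smooth system with $n\ge2$ states and $m$ parameters $\alpha$, which may enter nonlinearly. Observe one coordinate, away from equilibria and short periodic orbits. With $2n+m+1$ delays, the delay vector $u$ obeys an exact equation $\dot u=b(u)+B(u)\alpha$, and fewer delays do not suffice. The coefficients can be chosen smooth for $m$ up to order $n^{3/2}$. Beyond that range an algebraic obstruction appears, and in general the number of delays needed for smooth coefficients is $m+\Theta(n+m^{2/3})$. The smooth models can be chosen to make the inference loss a strongly convex quadratic whose minimum is the true parameter. We also treat delays of several coordinates, including the full state.

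## 1 Introduction

The parameters of a differential equation are easiest to fit when they enter it affinely. For the Lorenz system

$$\dot x=\sigma(y-x),\qquad \dot y=x(\rho-z)-y,\qquad \dot z=xy-\beta z,$$

matching predicted and observed velocities is a linear least squares problem in $(\sigma,\rho,\beta)$. This structure is lost in two common situations. The parameters may enter nonlinearly, as the mass and length of a double pendulum do. Or we may see only a time series, whose delay vectors depend on the parameters through the flow.

The ID-ODE method of Lin, Wong, Martin, Osher and Eckhardt [1] meets both situations. It learns a velocity $G(u,\alpha)$ from labeled trajectories, and labels a new trajectory by minimizing the prediction error over $\alpha$. Its convergence theorems assume a velocity that is affine in $\alpha$, an assumption the authors drop when they turn to delay coordinates. We ask:

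> Can the velocity in delay coordinates be chosen affine in the parameters, and how many delays does this take?

There is a choice to make because, for each $\alpha$, the data determine $G(\cdot,\alpha)$ only on an $n$-dimensional subset of delay space.

The answer has two regimes. One needs $2n+m+1$ delays merely for $G$ to be well defined at every parameter value. If $m$ is at most of order $n^{3/2}$, that same number already gives a smooth affine $G$, however nonlinear the original equations are in $\alpha$. For larger $m$, smoothness costs on the order of $m^{2/3}$ further delays.

Section 2 reviews earlier work, and Section 3 defines the models. Section 4 states the theorems, and Section 5 evaluates the thresholds in the dimensions used in [1]. The proofs are in Appendix A.

## 2 Related Works

Delay reconstruction goes back to Takens [2] and Aeyels [3], with extensions in [4, 5]. Treating the parameters as constant states leads to the classical count of $2(n+m)+1$ delays, at which the delay vector determines both state and parameter. Counts of this kind are proved for identification from experiments by Sontag [6], and from random features of noisy systems by Wieck-Sosa and Shalizi [7]. These results rest on injectivity. We work below the injectivity threshold, where one delay vector can belong to several parameter values. For fixed $n$ and large $m$, we use about half as many delays.

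In system identification, the closest result is that of Ljung and Glad [8]. They use differential algebra to rearrange globally identifiable polynomial models as linear regressions in derivatives of the signals. Regressions in an enlarged parameter vector are studied in [9]. Our models use delayed samples of a smooth system and keep the original parameters. They are explicit equations for the velocity, with no denominators that can vanish.

The proofs draw on the theory of generic projections. Mather [10] bounded the number of points in a fiber. Lazarsfeld [11] exhibited points of high corank, and Beheshti and Eisenbud [12] showed that the fiber algebras there are very large; see also Ran [13]. Our $m^{2/3}$ obstruction adapts this mechanism. Generating a module by checking that functions of low degree span each fiber is an idea from the projection method for regularity [14]. The cubic growth of the number of moduli of finite algebras, which drives our upper bound, is studied by Poonen [15].

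## 3 Methods

### 3.1 The dynamical system and its delay map

Let $n,m\ge1$, $N=n+m$ and $z=(x,\alpha)\in\mathbb R^n\times\mathbb R^m$. We consider

$$\dot x=F(x,\alpha),\qquad \dot\alpha=0,$$

with local flow $\varphi_t$. The space $\mathcal F=C^\infty(\mathbb R^N,\mathbb R^n)$ carries the topology of locally uniform convergence of all derivatives. A property is *generic* if it holds on a residual, hence dense, subset.

We observe $h(z)=(x_1,\dots,x_p)$, where $1\le p\le n$. Thus $p=1$ gives a time series and $p=n$ gives the full state. Fix $\tau>0$ and $d\ge2$, and put

$$\Phi=(\Phi_0,\dots,\Phi_{d-1}),\qquad \Phi_j=h\circ\varphi_{-j\tau},\qquad D=pd,\qquad c=D-N.$$

Let $\Omega_F$ be the set of $z$ for which $t\mapsto\varphi_t(z)$ is defined and injective on $[-2d\tau,0]$. This excludes equilibria and orbits of period at most $2d\tau$, and is an open condition on $(F,z)$. A *fiber* always means a fiber of $\Phi:\Omega_F\to\mathbb R^D$.

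### 3.2 The Learning Stage: Affine models

Let $K\subset\Omega_F$ be compact. A *target* is a smooth $\mathbb R^D$-valued map $Y$ defined near $K$. The main examples are the velocity

$$V=\tfrac{d}{dt}\big|_{t=0}\,\Phi\circ\varphi_t$$

and, where defined, the forward difference $(\Phi\circ\varphi_{\Delta t}-\Phi)/\Delta t$ used in [1].

An *affine model* for $Y$ on $K$ is a pair $b:\mathbb R^D\to\mathbb R^D$, $B:\mathbb R^D\to\mathbb R^{D\times m}$ with

$$Y(z)=b(\Phi(z))+B(\Phi(z))\,\alpha\qquad\text{for all }z=(x,\alpha)\in K.\tag{1}$$

It is *smooth* if $b$ and $B$ are $C^\infty$.

### 3.3 The Inference Stage: Least squares

Suppose the trajectory of $z_0=(x_0,\alpha_0)$ stays in $K$ for $0\le t\le T$. Write $u(t)=\Phi(\varphi_tz_0)$, and let $\mathbb E_t$ be the average over $[0,T]$. By (1), the ID-ODE loss of a smooth affine model is

$$\mathcal L(\alpha)=\mathbb E_t\big\|Y(\varphi_tz_0)-b(u(t))-B(u(t))\alpha\big\|^2=(\alpha-\alpha_0)^\top\Gamma(\alpha-\alpha_0),\tag{2}$$

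where $\Gamma=\mathbb E_t[B(u(t))^\top B(u(t))]$.

## 4 Analysis

The basic threshold for the excess dimension $c$ is

$$c_0=\begin{cases}n+1,&p<n,\\ \lceil n/2\rceil+1,&p=n.\end{cases}$$

### 4.1 Existence of affine models

**Theorem 1 (Affine models).** *Suppose $c\ge c_0$. The following hold for generic $F$.*

*(i) The points of any fiber have distinct, affinely independent parameters. Hence every target has an affine model, with possibly discontinuous coefficients.*

*(ii) Suppose also that*

$$N<5c\qquad\text{or}\qquad 9N^2\le8c^3.\tag{3}$$

*Then every target has a smooth affine model on every compact $K\subset\Omega_F$.*

The proof is in Section A.3. The observation function is fixed, and only the system is perturbed.

### 4.2 Convexity of the loss

**Theorem 2 (Strong convexity).** *Suppose $c\ge c_0$ and (3) holds. For generic $F$, every compact $K\subset\Omega_F$, every target and every $T>0$, there is a smooth affine model such that*

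$$\mathcal L(\alpha)\ge\|\alpha-\alpha_0\|^2\qquad\text{for all }\alpha\in\mathbb R^m,$$

*simultaneously for all trajectories of duration $T$ in $K$.*

The proof is in Section A.4. For such a model, inference reduces to the formula

$$\alpha_0=\Gamma^{-1}\,\mathbb E_t\big[B(u)^\top(Y-b(u))\big].$$

Since $\Gamma\succeq I$ and the coefficients are smooth, small uniform errors of size $\varepsilon$ in $u$ and $Y$ change the result by $O(\varepsilon)$. With the forward difference as target, the formula has no time-step bias.

One can also fix the system and perturb the sensor, provided the sensor may depend on the parameters.

**Corollary 3 (Fixed system).** *For every $F\in\mathcal F$, Theorems 1 and 2 hold for a generic scalar observation $h\in C^\infty(\mathbb R^N,\mathbb R)$, with $c_0=n+1$.*

### 4.3 Necessity of the delays

**Theorem 4 (Lower bounds).** *There is an absolute constant $m_0$ with the following property. In each case below, there are a compact set $K$ and a nonempty open set of systems $F$ with $K\subset\Omega_F$ for which the conclusion holds.*

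*(a) If $c<c_0$, then $V$ has no affine model on $K$, even a discontinuous one.*

*(b) If $m\ge m_0$ and $1\le c\le0.45\,m^{2/3}$, then $V$ has no smooth affine model on $K$. The same holds if $m=117$ and $c=3$.*

*(c) If $D\le2N$, then $V|_K$ is not a function of $\Phi$ alone.*

The proof is in Section A.6. By (c), the term $B(u)\alpha$ cannot in general be omitted below the classical count.

For $p=1$ and $n\ge2$, let $d^*(n,m)$ be the least $d$ such that, for generic $F$, the velocity has a smooth affine model on every compact subset of $\Omega_F$. Theorems 1 and 4 immediately give the following.

**Corollary 5 (Time series).** *If $m\le4n+4$ or $9(n+m)^2\le8(n+1)^3$, then*

$$d^*(n,m)=2n+m+1.$$

*In general,*

$$n+1\le d^*-N\le\max\{n+1,\lceil1.05\,N^{2/3}\rceil\},$$

*and $d^*-N>0.45\,m^{2/3}$ when $m\ge m_0$. In particular, $d^*=m+\Theta(n+m^{2/3})$ with absolute constants.*

## 5 Examples

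The table gives the thresholds for generic systems with the same dimensions as the examples in [1]. Condition (3) holds in every row.

| Dimensions of | $(n,m)$ | Least $d$, time series | Classical count | Least $d$, full state |
|---|---|---|---|---|
| Lorenz | $(3,3)$ | 10 | 13 | 3 |
| Lorenz96 | $(4,1)$ | 10 | 11 | 2 |
| Lotka–Volterra | $(2,4)$ | 9 | 13 | 4 |
| Double pendulum | $(4,2)$ | 11 | 13 | 3 |

The last column shows that delays are useful even when the whole state is visible, since they allow a nonconvex inference problem to be replaced by a convex one. Three copies of the state is also the number used for the double pendulum in [1]. Our theorems do not explain the dependence on $\tau$ observed there.

For $n=2$ and $m=117$, the count $2n+m+1=122$ generically gives affine models. By Theorem 4(b), there is an open set of systems for which none of these is smooth.

## 6 Conclusion

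Delay coordinates can remove the nonlinear dependence of a generic system on its parameters. The number of delays required is known exactly when no regularity is imposed, and for smooth models with up to order $n^{3/2}$ parameters. Beyond that, we have found the exponent $2/3$ but not the constant in front of it. The theorems assert that the models exist, and do not say that training finds them. Neighborhoods of equilibria and short periodic orbits remain untreated.

## References

1. A. T. Lin, A. S. Wong, R. Martin, S. J. Osher, D. Eckhardt. Parameter inference of time series by delay embeddings and learning differentiable operators. arXiv:2203.06269.
2. F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898, 1981.
3. D. Aeyels. Generic observability of differentiable systems. *SIAM J. Control Optim.* 19, 1981.
4. T. Sauer, J. A. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.* 65, 1991.
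5. J. Stark. Delay embeddings for forced systems I. *J. Nonlinear Sci.* 9, 1999.
6. E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
7. M. Wieck-Sosa, C. R. Shalizi. Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035.
8. L. Ljung, T. Glad. On global identifiability for arbitrary model parametrizations. *Automatica* 30, 1994.
9. G. Bastin, R. R. Bitmead, G. Campion, M. Gevers. Identification of linearly overparametrized nonlinear systems. *IEEE Trans. Automat. Control* 37, 1992.
10. J. N. Mather. Generic projections. *Ann. of Math.* 98, 1973.
11. R. Lazarsfeld. *Positivity in Algebraic Geometry II*, Proposition 7.2.17. Springer, 2004.
12. R. Beheshti, D. Eisenbud. Fibers of generic projections. *Compos. Math.* 146, 2010.
13. Z. Ran. On the size and local equations of fibres of general projections. arXiv:2205.06751.
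14. R. Lazarsfeld. A sharp Castelnuovo bound for smooth surfaces. *Duke Math. J.* 55, 1987.
15. B. Poonen. The moduli space of commutative algebras of finite rank. *J. Eur. Math. Soc.* 10, 2008.
16. B. Poonen. Isomorphism types of commutative algebras of finite rank over an algebraically closed field. *Contemp. Math.* 463, 2008.
17. A. Borel, Harish-Chandra. Arithmetic subgroups of algebraic groups. *Ann. of Math.* 75, 1962.
18. M. Golubitsky, V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.

## A Proof of Theorems

### A.1 Transversality for delay maps

Let $\mathcal P$ be a second countable smooth manifold, and let $z_1,\dots,z_s:\mathcal P\to\mathbb R^N$ be smooth. Fix finite sets $\mathcal T_i\subset\mathbb R\setminus\{0\}$ and an integer $k\ge0$. Call $\omega\in\mathcal P$ *admissible* for $F$ if the points $\varphi_t(z_i(\omega))$, for $t\in\mathcal T_i\cup\{0\}$, are defined and are distinct for distinct pairs $(i,t)$.

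Let $\mathbb J$ be the vector space of lists $(\theta_{i,t})_{i\le s,\,t\in\mathcal T_i}$ of polynomial maps $\mathbb R^N\to\mathbb R^p$ of degree at most $k$. Let $J_F(\omega)\in\mathbb J$ list the Taylor polynomials of the maps $h\circ\varphi_t$ at the points $z_i(\omega)$.

**Lemma 6.** *Let $H:\mathcal P\times\mathbb J\to\mathbb R^q$ be smooth, with each $H(\omega,\cdot)$ affine and onto. If $\dim\mathcal P<q$, then for generic $F$ no admissible $\omega$ satisfies $H(\omega,J_F(\omega))=0$.*

*Proof.* Let $\omega_0$ be admissible for $F_0$. Choose closed balls $C_i$ about $z_i(\omega_0)$ and an open neighborhood $\mathcal V$ of $F_0$ such that, for every $F\in\mathcal V$, the sets $\varphi_t(C_i)$ with $t\in\mathcal T_i\cup\{0\}$ are defined and pairwise disjoint. Choose a compact neighborhood $P_0$ of $\omega_0$ with $z_i(P_0)\subset\operatorname{int}C_i$.

Countably many products $\mathcal V\times P_0$ cover all admissible pairs. The set of $F\in\mathcal V$ having a solution in $P_0$ is closed in $\mathcal V$, so it suffices to show that it has empty interior.

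Fix $F\in\mathcal V$. Take cutoffs $\chi_i$ supported in $\operatorname{int}C_i$ and equal to $1$ near $z_i(P_0)$. For $\theta\in\mathbb J$, set

$$g_\theta=\sum_i\sum_{t\in\mathcal T_i}(\chi_i\theta_{i,t})\circ\varphi_{-t},\qquad \psi_\theta=\mathrm{id}+(g_\theta,0),$$

with each summand extended by zero outside $\varphi_t(C_i)$. For small $\theta$, the map $\psi_\theta$ is a diffeomorphism that preserves $\alpha$ and is the identity on each $C_i$.

The flow $\psi_\theta\varphi_t\psi_\theta^{-1}$ belongs to a system $F^\theta$, which tends to $F$ as $\theta\to0$. By construction, $J_{F^\theta}=J_F+\theta$ on $P_0$.

For $\omega$ near $P_0$, the equation $H(\omega,J_F(\omega)+\theta)=0$ defines a manifold of pairs $(\omega,\theta)$. Its dimension is $\dim\mathcal P+\dim\mathbb J-q<\dim\mathbb J$, so its projection to $\mathbb J$ has measure zero. Hence there are arbitrarily small $\theta$ for which $F^\theta$ has no solution in $P_0$. ∎

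**Lemma 7.** *Let $c\ge1$. For generic $F$, any finite list of distinct points of one fiber is admissible for $\mathcal T_i=\{-\tau,\dots,-(d-1)\tau\}$.*

*Proof.* Otherwise a fiber contains both $z$ and $\varphi_{-i\tau}z$ for some $1\le i<d$. Put $w_j=h(\varphi_{-j\tau}z)$. Then $w_{j+i}-w_j=0$ for $0\le j<d$.

These $D$ expressions form a surjective affine function of $w_1,\dots,w_{d-1+i}$, because one can solve successively for $w_i,w_{i+1},\dots$. The sample points are distinct since $z\in\Omega_F$. Apply Lemma 6 with $\mathcal P=\mathbb R^N$ and $q=D>N$. ∎

### A.2 Finite algebras in a fiber

A *cluster of length $\ell$* is a pair $(Q,\zeta)$ such that:

- $Q$ is a commutative unital real algebra of dimension $\ell$, and is a product of local algebras with residue field $\mathbb R$;
- the entries of $\zeta=(\xi,\eta)\in Q^n\times Q^m$ generate $Q$ as a unital algebra.

The residues of $\zeta$ in the local factors are distinct points of $\mathbb R^N$, called the *support*. If $g$ is smooth near the support, define $g(\zeta)\in Q$ by substituting $\zeta$, factor by factor, into the Taylor polynomials of $g$ of degree $\ell-1$ at these points.

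The cluster *lies in a fiber* if its support is in $\Omega_F$ and every component of $\Phi(\zeta)$ belongs to $\mathbb R1$. It is *deficient* if $1,\eta_1,\dots,\eta_m$ do not span $Q$ linearly.

Put $\mu(\ell)=0$ for $\ell\le6$, and $\mu(\ell)=\binom\ell3$ for $\ell\ge7$.

**Lemma 8.** *Let $c\ge1$. For generic $F$, every cluster of length $\ell\ge2$ lying in a fiber satisfies*

$$c(\ell-1)\le N+\mu(\ell).\tag{4}$$

*If it is deficient, it also satisfies*

$$c(\ell-1)\le n+\ell-2+\mu(\ell).\tag{5}$$

*For $Q=\mathbb R^\ell$, both bounds hold with $\mu(\ell)$ replaced by $0$.*

*Proof.* We first parametrize the algebras. In a local factor of dimension $l$, choose a basis $v_1,\dots,v_{l-1}$ of the maximal ideal adapted to its powers. For $i\le j$, the product $v_iv_j$ is a combination of the $v_s$ with $s>j$. This leaves $\binom l3$ structure constants. Since $\sum\binom{l_i}3\le\binom\ell3$ when $\sum l_i=\ell$, every $Q$ is isomorphic to a member of one of finitely many algebraic families of dimension at most $\binom\ell3$. Within each family, the underlying vector space, its factors and their units are fixed.

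For $\ell\le6$ there are only finitely many complex isomorphism types [16]. The real points of a complex $GL_\ell$-orbit of multiplication tables form finitely many real orbits [17, Proposition 2.3], so there are finitely many real types too. Thus families of dimension at most $\mu(\ell)$ always suffice. The algebra $\mathbb R^\ell$ forms a family of dimension $0$.

For a cluster in a fiber, $\xi_1,\dots,\xi_p\in\mathbb R1$, because $\Phi_0=h$. The clusters with this property over one family form a semialgebraic set of dimension at most

$$\mu(\ell)+p+(N-p)\ell.\tag{6}$$

For a deficient cluster, all $\eta_i$ lie in one hyperplane containing $1$. The hyperplane takes $\ell-2$ parameters, and the $\eta_i$ then take $m(\ell-1)$ in place of $m\ell$. So for deficient clusters we may subtract $m-\ell+2$ from (6).

Divide these semialgebraic sets into finitely many smooth manifolds $\mathcal P$. On each, let the $z_i$ be the support points, and take $\mathcal T_i$ as in Lemma 7. Lying in a fiber requires that

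$$(\Phi_1(\zeta),\dots,\Phi_{d-1}(\zeta))=0\quad\text{in }(Q/\mathbb R1)^{D-p}.$$

The left side is linear in the Taylor polynomials at the support. It is onto because $\zeta$ generates $Q$. We therefore have $q=(D-p)(\ell-1)$ equations, and $q$ minus (6) equals $c(\ell-1)-N-\mu(\ell)$.

If (4) fails, or if (5) fails for deficient clusters, then $q>\dim\mathcal P$. Lemmas 6 and 7 exclude such clusters. Finally, intersect the residual sets over all $\ell$. ∎

**Lemma 9.** *Let $c\ge c_0$, and let $F$ satisfy Lemma 8. No cluster with $Q=\mathbb R^\ell$ lying in a fiber is deficient. If (3) holds, the clusters lying in fibers have bounded length, and none is deficient.*

*Proof.* Clusters of length $1$ are not deficient. Consider $\ell=2$. If $p<n$, then (5) would give $c\le n$, contrary to $c\ge c_0$. If $p=n$, all $\xi_i$ are scalars, so some $\eta_i$ is not a scalar, and $1,\eta_i$ span $Q$.

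Now let $\ell\ge3$. In both cases $2c\ge n+2$, and

$$c(\ell-1)-(n+\ell-2)=(2c-n-1)+(c-1)(\ell-3).$$

By (5), a deficient cluster in a fiber must satisfy

$$\mu(\ell)>(c-1)(\ell-3).\tag{7}$$

This rules out $\ell\le6$. With $\mu$ replaced by $0$, it also rules out $Q=\mathbb R^\ell$.

Every nonzero $Q$ has a one-dimensional ideal. By taking successive quotients, a cluster in a fiber yields clusters in that fiber of every smaller positive length. If $N<5c$, then (4) excludes length $6$, hence all greater lengths, and we are done.

Suppose instead that $9N^2\le8c^3$. Put $s=\sqrt{2c}\ge2$, and choose an integer $k=s+\delta$ with $|\delta|\le\frac12$. Then

$$ck-\binom{k+1}3=\frac{s^3}3+\frac{s(1-3\delta^2)}6+\frac{\delta-\delta^3}6\ge\frac{s^3}3+\frac s{24}-\frac1{16}>\frac{s^3}3\ge N.$$

So (4) excludes length $k+1$, and all lengths are at most $k$.

For $7\le\ell\le k$ we have $2c\ge(\ell-\frac12)^2$, and thus $c-1\ge\ell(\ell-2)/2$. Consequently

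$$(c-1)(\ell-3)\ge\tfrac12\ell(\ell-2)(\ell-3)\ge\binom\ell3,$$

so (7) fails at these lengths too. ∎

### A.3 Proof of Theorem 1

Any $\ell$ distinct points of a fiber define a cluster with $Q=\mathbb R^\ell$. By Lemma 9 it is not deficient, which means that their parameters are affinely independent. Any values on the fiber can then be interpolated by an affine function of $\alpha$. This proves (i).

For (ii), let $\mathcal E_z$ be the ring of smooth germs at $z$, with maximal ideal $\mathfrak m_z$. For $u=\Phi(z)$, let $I_z\subset\mathcal E_z$ be the ideal generated by the components of $\Phi-u$. We use the Malgrange preparation theorem in the following form [18, Chapter IV, Theorem 3.6]: *if $\mathcal E_z/I_z$ is finite dimensional, then $\mathcal E_z$ is a finitely generated $\mathcal E_u$-module under composition with $\Phi$.*

Fix $u\in\Phi(K)$. The set $S=K\cap\Phi^{-1}(u)$ is finite by (i). For every $k\ge1$, the algebra

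$$Q_k=\prod_{z\in S}\mathcal E_z/(I_z+\mathfrak m_z^k),$$

with the classes of the coordinate functions, is a cluster in a fiber. By Lemma 9, $\dim Q_k$ is bounded. Hence, for some $k$, we have $\mathfrak m_z^k\subset I_z+\mathfrak m_z^{k+1}$ at each $z\in S$. Since $\mathfrak m_z^k$ is finitely generated, Nakayama's lemma gives $\mathfrak m_z^k\subset I_z$.

Thus $\prod_{z\in S}\mathcal E_z/I_z=Q_k$, which is spanned by $1,\alpha_1,\dots,\alpha_m$ according to Lemma 9. By the preparation theorem, $\prod_{z\in S}\mathcal E_z$ is finitely generated over $\mathcal E_u$. By Nakayama's lemma again, $1,\alpha_1,\dots,\alpha_m$ generate it.

Applying this to each component of $Y$ gives smooth $b_u,B_u$ near $u$ that satisfy (1) on a neighborhood $W$ of $S$. By compactness of $K$, a sufficiently small neighborhood $U$ of $u$ has $K\cap\Phi^{-1}(U)\subset W$.

Cover $\Phi(K)$ by finitely many such $U$. Combine the pairs $(b_u,B_u)$ using smooth functions supported in these sets and summing to $1$ on $\Phi(K)$. The result satisfies (1) on $K$. ∎

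### A.4 Proof of Theorem 2

Call $z\in\Omega_F$ *simple* if its fiber is $\{z\}$ and $d\Phi_z$ is injective.

**Lemma 10.** *Let $c\ge c_0$. For generic $F$, every orbit arc of positive duration in $\Omega_F$ contains a simple point.*

*Proof.* We may assume that Theorem 1(i) holds for $F$. Suppose the arc $\varphi_tz$, $-\varepsilon<t\le0$, lies in $\Omega_F$ and has no simple point, where $0<\varepsilon<\tau$. One of the following cases occurs for infinitely many rational $t\in(-\varepsilon,0)$.

*Case 1: the differential at $\varphi_tz$ has a kernel.* Choose $N+1$ such times $t_i$. Pulling kernel vectors back to $z$ gives unit vectors $v_i$ with

$$d(h\circ\varphi_{t_i-j\tau})_z\,v_i=0,\qquad 0\le j<d.$$

The times $t_i-j\tau$ are distinct and lie in $(-d\tau,0)$, so the configuration is admissible. It has $N+(N+1)(N-1)$ parameters.

*Case 2: the fiber of $\varphi_tz$ contains another point $z_t$.* By Theorem 1(i), the parameter of $z_t$ differs from that of $z$. The same statement shows that $\Phi$ is injective on the arc, so the points $z_t$ are distinct. Each is related to only finitely many others by a flow time $j\tau$ with $|j|<d$. We can therefore choose $N+1$ times $t_i$ for which all the points $\varphi_{-j\tau}z_{t_i}$, $0\le j<d$, are distinct. Then $(z,z_{t_1},\dots,z_{t_{N+1}})$ is an admissible solution of

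$$h(\varphi_{t_i-j\tau}z)-h(\varphi_{-j\tau}z_{t_i})=0,\qquad 0\le j<d.$$

It has $N(N+2)$ parameters.

In both cases there are $(N+1)D\ge(N+1)^2$ equations, which exceeds the number of parameters. The equations are affine and onto in the Taylor polynomials at $z$. Lemma 6 excludes both cases for each of the countably many choices of rational times. ∎

We now prove the theorem. Let $z\in K$ be simple. An immersion has a local left inverse, and points of $K$ whose images are near $\Phi(z)$ are near $z$. So there are a neighborhood $U$ of $\Phi(z)$ and a smooth map $a_z:U\to\mathbb R^m$ with $a_z\circ\Phi=\alpha$ on $K\cap\Phi^{-1}(U)$. Choose a bump function $\chi_z\ge0$ supported in $U$ and positive at $\Phi(z)$.

The initial points of trajectories of duration $T$ in $K$ form a compact set. By Lemma 10, it is covered by the relatively open sets on which $\mathbb E_t\,\chi_z(u(t))^2>0$. Take a finite subcover, and put $\rho=\sum\chi_z$ and $a=\sum\chi_za_z$. Then

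$$\rho(\Phi)\,\alpha=a(\Phi)\ \text{ on }K,\qquad \mathbb E_t\,\rho(u(t))^2\ge\delta^2$$

for some $\delta>0$ and all these trajectories.

Take a smooth model $(b,B)$ from Theorem 1 and a $D\times m$ matrix $M$ with orthonormal columns. For every $\lambda>0$, the pair $(b-\lambda Ma,\ B+\lambda\rho M)$ also satisfies (1). For a unit vector $v$, the triangle inequality in $L^2$ shows that its matrix $\Gamma$ obeys

$$(v^\top\Gamma v)^{1/2}\ge\lambda\delta-\sup_{\Phi(K)}\|B\|.$$

For large $\lambda$ this is at least $1$, and (2) finishes the proof. ∎

### A.5 Proof of Corollary 3

In Lemma 6, keep $F$ fixed and replace $h$ by $h+g_\theta$. No conjugation is needed, so the Taylor polynomials at time $0$ can be perturbed too. Lemmas 7 and 10 keep their proofs, with the data at time $0$ counted among the free variables.

In Lemma 8, omit the constraint on $\xi$ and impose all $D$ components of $\Phi(\zeta)\in(\mathbb R1)^D$. There are now $\mu(\ell)+N\ell$ parameters and $D(\ell-1)$ equations, so their difference is unchanged. In Lemma 9, the assumption $c\ge n+1$ handles length $2$. The remaining arguments do not use the form of $h$. ∎

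### A.6 Proof of Theorem 4

We first show that delay maps can be prescribed locally. We write $e_i$ for coordinate vectors.

**Lemma 11.** *Let $z_1,\dots,z_s$ be distinct points with $h(z_i)=0$. At each $z_i$, prescribe a negative smooth function germ $f_i$ and smooth $\mathbb R^p$-valued germs $g_{ij}$, $1\le j<d$, with*

$$g_{ij}(z_i)=je_1,\qquad \det\frac{\partial g_{ij}}{\partial(x_1,\dots,x_p)}(z_i)>0.\tag{8}$$

*Then there is $F$ with $\Omega_F=\mathbb R^N$ such that, near $z_i$, we have $\Phi_j=g_{ij}$ and the first scalar component of $V$ is $f_i$.*

*Proof.* Choose a smooth function $f<0$ with the given germs, equal to $-1$ outside a compact set, and satisfying

$$\int_{j-1}^j\frac{dt}{|f(z_i+te_1)|}=\tau\qquad(1\le j<d).$$

This is possible because the $z_i$ lie on different lines in the direction $e_1$. The flow $\varphi^0$ of $fe_1$ is complete and has injective orbits. It satisfies $\varphi^0_{-j\tau}z_i=z_i+je_1$.

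The germ

$$(g_{ij},x_{p+1},\dots,x_n,\alpha)\circ\varphi^0_{j\tau}$$

fixes $z_i+je_1$, preserves $\alpha$, and has positive Jacobian. It can be joined to the identity through germs with these properties: rescale it to its linear part, and use that such linear maps form a connected group. Cutting off the time-dependent vector field of this path extends the germ to an $\alpha$-preserving diffeomorphism supported near $z_i+je_1$.

Choose the supports disjoint from each other and from all the $z_i$, and let $\psi$ be the composite. The system with flow $\psi\varphi^0_t\psi^{-1}$ has the required delay germs. It equals $f_ie_1$ near $z_i$, and the first scalar component of $V$ is $F_1$. ∎

In each case below, $K$ is a union of closed balls about the chosen points. It lies in $\Omega_F$ for all systems near the one we construct.

**Parts (a) and (c).** Write $\Psi=(\Phi_1,\dots,\Phi_{d-1})$. We shall give a manifold of tuples of points with equal $h$, and a base tuple of distinct points with $h=0$. Under (8), the base tuple solves the equations that make the values of $\Psi$ agree.

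Suppose that some choice of the differentials $d\Psi_{z_i}$ makes these equations a submersion at the base tuple. Such choices form a Zariski open dense set, so one of them satisfies (8), and Lemma 11 realizes it. By the implicit function theorem, every nearby system has a nearby tuple lying in one fiber. The negative values $f_i(z_i)$ remain free, and any strict inequality between them persists.

For (c), use all pairs with equal $h$, based at $(0,0)$ and $(0,e_1)$. They form a manifold of dimension $2N-p$, and there are $D-p$ equations. The differential of each equation can be any linear form, so a submersion is possible when $D\le2N$. Take $f_1(z_1)\ne f_2(z_2)$. Then $V$ is not a function of $\Phi$.

For (a) with $p<n$, use pairs with equal $h$ and equal $\alpha$, based at $(0,0)$ and $(e_n,0)$. The dimension is $2n+m-p\ge D-p$, so the same argument applies. Now $V$ is not even a function of $(\Phi,\alpha)$.

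For (a) with $p=n$, use the triples

$$z_1=(x,\alpha),\qquad z_2=(x,\alpha'),\qquad z_3=(x,(1-s)\alpha+s\alpha'),$$

based at $x=0$, $\alpha=-e_1$, $\alpha'=e_1$, $s=\frac12$. The equations are $\Psi(z_1)=\Psi(z_3)$ and $\Psi(z_2)=\Psi(z_3)$. Each scalar component of $\Psi$ contributes two linear forms to the differential. We can arrange any of the pairs

$$(d\alpha_i,d\alpha_i')\quad(i\le m),\qquad (dx_{2i-1},dx_{2i})\quad(i\le n/2).$$

If $n$ is odd, we can also arrange $(dx_n-\beta,-\beta)$, where $\beta$ is the differential of the first parameter coordinate of $z_3$. Since $\beta$ involves $ds$, all these forms are independent.

There are $m+\lceil n/2\rceil\ge m+c=D-n$ such pairs, so a submersion is possible. Take $f_3(z_3)\ne\frac12(f_1(z_1)+f_2(z_2))$. An affine model would force $V(z_3)=(1-s)V(z_1)+sV(z_2)$ on every solution triple, and this fails for all nearby systems.

**Part (b).** Suppose $r\ge1$ and $\nu=r+c$ satisfy

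$$r(\nu+1)\le m,\qquad \nu\le\binom{r+1}2,\qquad \binom{r+4}4-\nu\binom{r+2}2+\binom\nu2>m+1.\tag{9}$$

We show that (9) gives an obstruction on an open set of systems, and then choose $r$.

*Step 1: the algebraic obstruction.* Let $R=\mathbb R[z]/\mathfrak m^5$ be the algebra of 4-jets at $0$. For a 4-jet $\sigma$ of a map $(\mathbb R^N,0)\to(\mathbb R^D,0)$, put

$$S(\sigma)=(\sigma_1,\dots,\sigma_D)R+\operatorname{span}(1,\alpha_1,\dots,\alpha_m).$$

We claim that $S(\sigma)\ne R$ whenever $d\sigma_0$ has rank $N-r$.

Taking $N-r$ components of $\sigma$ as coordinates identifies $R/(\sigma)$ with

$$\mathbb R[y_1,\dots,y_r]\big/\big(\mathfrak m^5+(q_1,\dots,q_\nu)\big),$$

where each $q_i$ has order at least $2$. Modulo $\mathfrak m^5$, the ideal of the $q_i$ is the image of $(w_i)\mapsto\sum w_iq_i$, with $\deg w_i\le2$. The domain of this map has dimension $\nu\binom{r+2}2$.

If the quadratic parts $\bar q_i$ are independent, the relations $\bar q_jq_i-\bar q_iq_j\in\mathfrak m^5$ give $\binom\nu2$ independent kernel vectors. Such tuples are dense by the second inequality of (9), and an upper bound on rank is a closed condition. So the image always has dimension at most $\nu\binom{r+2}2-\binom\nu2$. The last inequality of (9) gives $\dim R/(\sigma)>m+1$, which proves the claim.

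*Step 2: a persistent point of corank $r$.* By the first inequality of (9), we can select disjoint groups of parameter coordinates forming a vector $y\in\mathbb R^r$ and a matrix $A\in\mathbb R^{\nu\times r}$. Let $w$ list all $N-r$ coordinates other than $y$, beginning with $x_1,\dots,x_p$. Define

$$\sigma^0(w,y)=(w,Ay)\in\mathbb R^D.$$

Let $\sigma=(\sigma',\sigma'')$ be a map with $\partial_w\sigma'$ invertible. It has rank $N-r$ exactly where

$$\Sigma=\partial_y\sigma''-\partial_w\sigma''\,(\partial_w\sigma')^{-1}\partial_y\sigma'$$

vanishes. For $\sigma^0$ we have $\Sigma=A$, which is a submersion.

Let $\Lambda$ be the invertible affine map of $(\mathbb R^p)^d$ that keeps the block $u_0$ and replaces $u_j$ by $u_j-u_0-je_1$ for $j\ge1$. The map $\Lambda^{-1}\circ\sigma^0$ has first block $h$, and its other blocks satisfy (8).

Among the 4-jets with value $0$, first block $h$ and rank $N-r$ at $0$, choose a relatively open neighborhood $\mathcal S$ of $\sigma^0$. Take it so small that, for every $\sigma\in\mathcal S$, the map $\Sigma$ is defined and is a submersion at $0$, and $\Lambda^{-1}\circ\sigma$ satisfies (8).

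*Step 3: the obstruction is open.* Choose $\sigma^1\in\mathcal S$ maximizing $\dim S(\sigma)$. By lower semicontinuity of rank, this dimension is constant near $\sigma^1$ in $\mathcal S$, so $S(\sigma)$ varies continuously there.

By Step 1, there is a jet $f\notin S(\sigma^1)$. Subtracting a constant makes $f(0)<0$. Then $\tilde f\notin S(\sigma)$ for all $(\sigma,\tilde f)\in\mathcal S\times R$ near $(\sigma^1,f)$. Use Lemma 11 to construct a system for which $\Lambda\circ\Phi$ has jet $\sigma^1$ and $F_1$ has jet $f$ at $0$.

For every nearby system, the map $\Sigma$ of $\Lambda\circ\Phi$ has a zero $z'$ near $0$. Translate $z'$ to the origin. Let $\sigma$ be the resulting jet of $\Lambda\circ\Phi-\Lambda(\Phi(z'))$, and let $\tilde f$ be that of $F_1$. The pair $(\sigma,\tilde f)$ lies in $\mathcal S\times R$ and is near $(\sigma^1,f)$, so $\tilde f\notin S(\sigma)$.

If (1) held near $z'$ with smooth coefficients, then with $u'=\Phi(z')$ we would have

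$$V\equiv b(u')+B(u')\alpha$$

modulo the ideal generated by $\Phi-u'$. The first component would give $\tilde f\in S(\sigma)$, a contradiction.

*Step 4: choosing $r$.* For $m=117$ and $c=3$, take $r=9$ and $\nu=12$. Then (9) reads $117\le117$, $12\le45$ and $715-660+66=121>118$.

For large $m$, take $r=\lfloor m^{1/3}/0.451\rfloor$. Uniformly in $1\le c\le0.45\,m^{2/3}$,

$$r(\nu+1)\le\Big(\frac{0.45}{0.451}+o(1)\Big)m,\qquad \lambda:=\frac\nu{r^2}\le0.45\cdot0.451^2+o(1)<0.0916.$$

These give the first two inequalities of (9). The left side of the third is

$$r^4\Big(\frac1{24}-\frac\lambda2+\frac{\lambda^2}2\Big)+O(r^3).$$

The smaller root of the quadratic is $\frac12-\frac1{\sqrt6}=0.09175\ldots$, so the bracket is bounded below by a positive constant on $[0,0.0916]$. Since $m=O(r^3)$, the third inequality holds once $m$ exceeds an absolute constant. ∎
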